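# A Stability Threshold and an Inverse-Square-Root Law for the Learning of Learning Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In 1967 Amari proposed to adapt the learning matrix of stochastic descent by adding to it $\gamma$ times the outer product of two successive gradients. Exchanging the two factors gives the modern hypergradient rule. This paper asks whether the order matters, and what matrix is learned. The risk is assumed smooth and strongly convex, the gradient noise bounded and nondegenerate, and the initial matrix small and symmetric. Let Amari's order have weight $\theta$ and the other order weight $1-\theta$. If $\theta>1/2$ and the dimension is at least two, then with probability tending to one as $\gamma\to0$, the excess risk reaches a level of order $1/\gamma$ within $O(\gamma^{-1}\ln\gamma^{-1})$ steps. If $\theta\le1/2$, this takes a time at least exponential in $1/\gamma$. For the hypergradient rule started from the zero matrix, on a quadratic risk with Hessian $A$ and constant noise covariance, the mean-square step in each principal direction is asymptotically that of an explicit multiple of $A^{-1/2}$. When the noise is also isotropic, Wishart limit laws are obtained.**

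*Index Terms*—**Hypergradient descent, instability of learning, learning matrix, learning of learning rules, stochastic descent, Wishart distribution.**

## I. Introduction

A stochastic-descent classifier corrects its weight vector by $-Cg$, where $g$ is the gradient of the loss on the present pattern and $C$ is a learning matrix. Amari [1] showed how $C$ governs speed and accuracy, and then proposed that $C$ itself be learned. If $g$ and $g'$ are successive gradients, his rule [1, (82)] adds $\gamma gg'^{\top}$ to $C$. He argued that near the optimum the mean change of $C$ is a negative multiple of $BC^{\top}A$, where $A$ is the Hessian of the risk and $B$ the covariance of the gradient. From this he concluded that the corrections shrink.

Step sizes have been controlled by successive gradients since Kesten [2]. The modern form, hypergradient descent [3], [4], differentiates the new loss with respect to the step size. For a matrix it adds $\gamma g'g^{\top}$, the transpose of Amari's increment. Its theory has been developed through online learning [5], [6], and that framework has recently been extended to stochastic gradients [7]. In particular, Chu *et al.* [6] prove that the matrix converges to $A^{-1}$. They use exact gradients, a normalized and projected update, rejection of bad steps, and an independence condition on the gradient directions. Under noise, short-horizon adaptation is known to favor small steps [8]. We know of no stability theorem for Amari's order of the factors, and of no formula for the matrix learned under persistent noise.

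One might expect the order to be immaterial. It disappears in the scalar and diagonal versions, and both orders have the same averaged equations $\dot w=-C\nabla R$, $\dot C=\gamma\nabla R\nabla R^{\top}$. However, the flow $\dot C=-BC^{\top}A$ does not shrink every matrix: for $A=B=I$ it expands the antisymmetric part. This observation alone decides nothing, because the neglected term $\nabla R\nabla R^{\top}$ is of the same order as the retained one. Moreover, $C$ need not remain a stable gain, so the weights need not stay in equilibrium with it.

We shall settle the question for all mixtures of the two orders, assuming a smooth strongly convex risk, bounded nondegenerate noise, small $\gamma$, and a small symmetric initial matrix. No projection, normalization, or rejection of steps is used. In dimension at least two, the threshold of stability is exactly the symmetric mixture, and Amari's rule lies on the unstable side. We then treat the hypergradient order on quadratic and nearly quadratic problems. There the steps scale with the curvature as $A^{-1/2}$, in contrast with the $A^{-1}$ of the noiseless theory.

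The proofs rest on an energy, the risk plus a quadratic form in $C$. When the form is definite, this device is familiar from adaptive control [9], and it is the usual potential of online gradient descent [5], [10]. Beyond the threshold the form is indefinite, and dissipation of the energy forces $C$ to grow, as in Chetaev's approach to instability [11]. We also use exponential drift estimates [12] and perturbed test functions [13].

## II. The Learning Rule and Its Energy

Let the risk $R$ on $\mathbb R^n$ be $\mu$-strongly convex with $L$-Lipschitz gradient. We translate so that its minimum is $R(0)=0$. Then $R(w)$, $|w|^2$ and $|\nabla R(w)|^2$ are comparable. At time $t$ we observe $g_t=h_t+\xi_t$, where $h_t=\nabla R(w_t)$ and

$$E_t\xi_t=0,\qquad |\xi_t|\le\Gamma,\qquad E_t\xi_t\xi_t^{\top}\succeq\sigma^2I,\quad\sigma>0. \tag{1}$$

Here $E_t$ is the expectation given everything that precedes the drawing of $\xi_t$.

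An example is the linear classifier with bounded patterns $x$, labels $y=\pm1$, and loss $\ln(1+e^{-yw\cdot x})+\mu|w|^2/2$. For given $x$, the two possible gradients differ by exactly $x$. The noise covariance therefore dominates $E[\pi(x)(1-\pi(x))xx^{\top}]$, where $\pi(x)=\Pr(y=1\mid x)$. Thus (1) holds whenever the classes overlap enough to make this matrix nonsingular.

Fix $0\le\theta\le1$. Starting from $w_1$, a symmetric matrix $C_0$, and $g_0=0$, we put

$$C_t=C_{t-1}+\gamma\{\theta\,g_{t-1}g_t^{\top}+(1-\theta)\,g_tg_{t-1}^{\top}\},\qquad w_{t+1}=w_t-d_t,\quad d_t=C_tg_t. \tag{2}$$

Amari's order is $\theta=1$ and the hypergradient order is $\theta=0$. As in [4], the new matrix is used at once. Amari pairs successive nonzero gradients, whereas we pair all successive gradients; the two agree when none vanishes. For $\rho>0$, the *failure time* is

$$\tau=\inf\{t:R(w_t)>\rho/\gamma\}. \tag{3}$$

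We use the Frobenius norm and inner product. We write $Y^s$ and $Y^a$ for the symmetric and antisymmetric parts of a matrix, and $\Delta Z_t=Z_{t+1}-Z_t$. The positive constants $c$, $K$, and those in $O(\cdot)$, may change from line to line. They may depend on $n,\theta,\mu,L,\Gamma,\sigma$, on a bound for $|w_1|$, and on parameters already fixed. They never depend on $t$ or $\gamma$, and $\gamma$ is always sufficiently small.

Two standard facts are used repeatedly. If $Z$ takes values in an interval of length $\ell$, then $Ee^Z\le e^{EZ+\ell^2/8}$ (Hoeffding's lemma). A nonnegative supermartingale ever exceeds $x$ times its initial value with probability at most $1/x$ (the maximal inequality).

Let $\Pi Y=Y^s+(1-2\theta)Y^a$. This operator is self-adjoint, has norm one, and fixes symmetric matrices. The increment of $C$ in (2) is $\gamma\Pi(g_tg_{t-1}^{\top})$. It is convenient to split it by introducing $\bar C_t=E_tC_t$:

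$$C_t=\bar C_t+\gamma\Pi(\xi_tg_{t-1}^{\top}),\qquad \bar C_{t+1}=C_t+\gamma\Pi(h_{t+1}g_t^{\top}). \tag{4}$$

We define the energy by

$$V(w,C)=R(w)+\frac1{2\gamma}\left(\|C^s\|^2+\frac{\|C^a\|^2}{1-2\theta}\right),\qquad V_t=V(w_t,\bar C_t). \tag{5}$$

For $\theta=1/2$, the matrices $C_t$ and $\bar C_t$ are symmetric and the last term is omitted.

*Lemma 1:* For every $t\ge1$,

$$V(w_{t+1},C_{t+1})-V(w_t,C_t)\le-\frac\mu2|d_t|^2+\xi_{t+1}\cdot d_t+\frac\gamma2|g_t|^2|g_{t+1}|^2, \tag{6}$$

$$\Delta V_t\le-\frac\mu2|d_t|^2+\xi_t^{\top}\bar C_tg_{t-1}+\frac\gamma2\left(\Gamma^2|g_{t-1}|^2+|g_t|^2|h_{t+1}|^2\right). \tag{7}$$

*Proof:* Expanding the squares in (5) gives

$$V(w,C+\gamma\Pi(xy^{\top}))-V(w,C)=x^{\top}Cy+\frac\gamma2\langle xy^{\top},\Pi(xy^{\top})\rangle,$$

and the last term is at most $\gamma|x|^2|y|^2/2$. Strong convexity gives

$$R(w_{t+1})-R(w_t)+h_{t+1}^{\top}C_tg_t\le-\frac\mu2|d_t|^2.$$

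Applying the expansion to the whole increment in (2) yields (6). Applying it to the two increments in (4) yields (7). ∎

## III. Drift of the Energy

The quartic term in (7) can outweigh the dissipation. We shall cancel it by using the fact that a large gradient raises the trace of $C$. Put

$$U_t=1+R(w_t)+\frac{\|\bar C_t\|^2}{2\gamma},\qquad r_t=\sqrt{\gamma U_t},\qquad G_t=\sqrt{1+|h_t|^2},\qquad T_t=\operatorname{tr}\bar C_t.$$

These quantities are known before $\xi_t$ is drawn, and

$$\|\bar C_t\|=O(r_t),\qquad \gamma\le\gamma G_t^2=O(r_t^2). \tag{8}$$

For a small constant $\delta$, let $\nu$ be the first time at which $r_t>\delta$. We always take $C_0$ so small that $\nu>1$. The *oscillation* of a quantity is the diameter of its set of values when the past is fixed and $\xi_t$ ranges over the ball of radius $\Gamma$. We omit the index $t$ where no confusion can arise.

*Lemma 2:* If $\delta$ is small enough, then $|g_{t-1}|\le2(|h_t|+\Gamma)$ for $t\le\nu$. For $t<\nu$, with constants independent of $\delta$,

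$$|h_{t+1}|=O(G),\quad r_{t+1}=O(r),\quad d_t=\bar Cg_t+O(\gamma G^2),\quad\Delta\bar C=O(\gamma G^2), \tag{9}$$

$$E_t\Delta T=\gamma|h|^2+O(\gamma rG^2), \tag{10}$$

$$E_t\Delta U=O(r^2G^2), \tag{11}$$

$$E_t\Delta(UT)=r^2|h|^2+O(r^3G^2), \tag{12}$$

$$E_t\Delta V\le-c_1r^2+K(\gamma+r^2|h|^2),\qquad c_1>0. \tag{13}$$

The oscillations of $\Delta U$, $\Delta V$ and $\Delta(UT)$ are $O(rG)$.

*Proof:* The bound on $g_{t-1}$ holds for $t=1$. Suppose it holds at some $t<\nu$. By (4) and (8), $\|C_t\|=O(r)$, and this is at most $1/(2L)$ for small $\delta$. Hence $|g_t|\le|h_{t+1}|+\Gamma+|g_t|/2$, which is the bound at $t+1$.

We also have $d_t=O(rG)$ and $h_{t+1}=h+O(rG)$. Now (9) follows from (4) and (8), as does

$$E_t\Delta\bar C=\gamma hh^{\top}+O(\gamma rG^2).$$

Taking the trace gives (10). Next,

$$E_t\Delta R=-h^{\top}\bar Ch+O(\gamma G^3+r^2G^2),\qquad E_t\frac{\Delta\|\bar C\|^2}{2\gamma}=h^{\top}\bar Ch+O(r^2G^2+\gamma G^4).$$

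Adding these and using (8) gives (11).

By (2) and (4), the oscillations of $C_t$, $w_{t+1}$ and $\bar C_{t+1}$ are, in turn, $O(\gamma G)$, $O(r)$ and $O(\gamma G)$. Since $h_{t+1}=O(G)$ and $\bar C_{t+1}=O(r)$, those of $U_{t+1}$ and $V_{t+1}$ are $O(rG)$. That of $U_{t+1}T_{t+1}$ is $O(r^2G+U\gamma G)=O(r^2G)$.

For (12), write $\Delta(UT)=U\Delta T+T\Delta U+\Delta U\Delta T$. The first two terms are handled by (10) and (11). The mean of the third is the product of the means plus the covariance. It is therefore

$$O(r^2G^2\cdot\gamma G^2)+O(rG\cdot\gamma G)=O(r^3G^2).$$

Finally, (1) gives $E_t|\bar Cg_t|^2\ge\sigma^2\|\bar C\|^2$. Thus (7) and (9) give $E_t\Delta V\le-c\|\bar C\|^2+K\gamma G^4$. Now (13) follows from

$$\gamma G^4\le\gamma+Kr^2|h|^2,\qquad \tfrac12\|\bar C\|^2=r^2-\gamma-\gamma R\ge r^2-\gamma-Kr^2|h|^2.\qquad∎$$

*Lemma 3:* There are positive constants $s,\kappa,\lambda,c_0,K_0$, with $\kappa\le1/3$, such that for all small $\delta$ the process

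$$\Phi_t=s\{V_t+(\kappa-\lambda T_t)U_t\}$$

satisfies

$$s\left(V_t+\tfrac\kappa2U_t\right)\le\Phi_t\le s\left(V_t+\tfrac12U_t\right),\qquad|\Phi_t|\le K_0U_t\qquad(t\le\nu), \tag{14}$$

$$E_te^{\Delta\Phi_t}\le\exp\{\gamma(K_0-c_0U_t)\}\qquad(t<\nu). \tag{15}$$

*Proof:* Let $K$ bound the constants in (11)–(13), and take $\lambda=K+c_1$. Then

$$s^{-1}E_t\Delta\Phi\le(-c_1+K\kappa+K\lambda\delta)r^2G^2+K\gamma.$$

For small $\kappa$ and $\delta$, the coefficient is at most $-c_1/2$. The oscillation of $\Delta\Phi$ is $O(srG)$, so Hoeffding's lemma gives (15) when $s$ is small. By (9), $T_t=O(\delta)$ for $t\le\nu$. Hence $\lambda|T_t|\le\kappa/2$ for small $\delta$, which gives (14). ∎

The drift estimate (15) holds for every $\theta$. The two regimes differ in whether $\Phi$ can become negative.

## IV. Stability and Accuracy for $\theta\le1/2$

For a horizon $N$, we denote the time average up to $\nu$ by

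$$\operatorname{av}(Z)=\frac1N\,E\sum_{t=1}^NZ_t\,\mathbf 1\{t<\nu\}.$$

The following theorem shows, among other things, that this stopping acts only with exponentially small probability.

*Theorem 1:* Let $\theta\le1/2$ and $\rho>0$, and fix $\delta\le\sqrt\rho$ small enough for Lemma 3. Then $\tau\ge\nu$, and there are $\epsilon,c_*>0$ such that, for $\|C_0\|\le\epsilon$ and small $\gamma$,

$$\Pr\{\nu\le2e^{c_*/\gamma}\}\le e^{-c_*/\gamma}. \tag{16}$$

If moreover $\|C_0\|\le\sqrt\gamma$ and $1/\gamma\le N\le e^{c_*/\gamma}$, then for each integer $p\ge0$,

$$\operatorname{av}(U^p)=O(1),\qquad\operatorname{av}(U^p|h|^2)=O(\sqrt\gamma). \tag{17}$$

In particular, $\operatorname{av}(R)=O(\sqrt\gamma)$.

*Proof:* If $R(w_t)>\rho/\gamma$, then $r_t>\delta$. Hence $\tau\ge\nu$. Since $V\ge0$, (14) gives $\Phi_t\ge s\kappa U_t/2$. For $t<\nu$,

$$E_te^{\Phi_{t+1}}\le e^{-\gamma}e^{\Phi_t}+K\gamma. \tag{18}$$

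Indeed, if $U_t\ge(K_0+1)/c_0$, this is immediate from (15). Otherwise it follows from (15) because $\Phi_t$ is bounded. Summing (18) up to $N\wedge\nu$, we obtain

$$\Pr\{\nu\le N\}\le\left(e^{K_0U_1}+K\gamma N\right)e^{-s\kappa\delta^2/(2\gamma)}.$$

Since $U_1\le K+\epsilon^2/(2\gamma)$, this proves (16) for small $\epsilon$ and $c_*$.

Now let $\|C_0\|\le\sqrt\gamma$, so that $U_1=O(1)$. Iterating (18) shows that $E[e^{\Phi_t};\,t\le\nu]$ is bounded uniformly in $t$. This gives the first part of (17). Together with (16) and $U_\nu=O(1/\gamma)$, it also gives $EU^p_{(N+1)\wedge\nu}=O(1)$. By telescoping,

$$\operatorname{av}(\Delta Z)=O(1/N)\quad\text{whenever } |Z_t|\le KU_t^p\text{ for }t\le\nu. \tag{19}$$

Write $O_*(x)$ for a quantity bounded by $KxU_t^q$ for some fixed $q$. Lemma 2 gives

$$\Delta U=O_*(\sqrt\gamma),\quad E_t\Delta U=O_*(\gamma),\quad T=O_*(\sqrt\gamma),\quad\Delta T=O_*(\gamma).$$

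With (10), these imply

$$E_t\Delta(U^pT)=\gamma U^p|h|^2+O_*(\gamma^{3/2}).$$

By (19), the average of the left side is $O(\sqrt\gamma/N)=O(\gamma^{3/2})$. This proves the second part of (17). ∎

## V. Instability for $\theta>1/2$

In this section $\theta>1/2$ and $n\ge2$. Fix $\delta$ as in Lemma 3. Put $U_*=2K_0/c_0$, and call a time $t<\nu$ *low* if $U_t\le U_*$. At other times before $\nu$, the exponent in (15) is at most $-c_0\gamma U_t/2$. We first show that the noise soon carries the system from the low states into the region of negative energy.

*Lemma 4:* The expected number of low times is $O(1/\gamma)$.

*Proof:* For an antisymmetric matrix $J$, put

$$X_t=\bar C_t/\sqrt\gamma,\qquad Y_t=X_t-J,\qquad u_t=R(w_t)+\tfrac12\|Y_t\|^2.$$

If $u_t\le1$, then $V_t+U_t/2\le2-\|X_t^a\|^2/4$ and $\|X_t^a\|\ge\|J\|-\sqrt2$. Since $n\ge2$, (14) allows us to fix $J$ so large that, for $t\le\nu$,

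$$u_t\le1\quad\Longrightarrow\quad\Phi_t\le-K_0U_*-1. \tag{20}$$

At a low time, $\Phi_t\ge-K_0U_*$. Hence $1<u_t\le u_*$ there, where $u_*=2U_*+\|J\|^2$.

A *trial* begins at a low time and ends when $u_t$ first leaves the interval $(1,u_*+1)$. During a trial $w_t$, $X_t$ and $g_{t-1}$ are bounded, so $\nu$ is not reached when $\gamma$ is small. By (2) and (4),

$$\Delta w_t=-\sqrt\gamma X_tg_t+O(\gamma),\qquad\Delta X_t=\sqrt\gamma\,\Pi(\xi_tg_{t-1}^{\top}+h_tg_t^{\top})+O(\gamma).$$

Consequently,

$$\Delta u_t=\sqrt\gamma\,\{\xi_t^{\top}(\Pi Y_t)g_{t-1}+h_t^{\top}(\Pi Y_t-X_t)g_t\}+O(\gamma).$$

The matrix $\Pi Y_t-X_t$ is antisymmetric, so the term quadratic in $h_t$ vanishes. Thus

$$\Delta u_t=\sqrt\gamma\,\xi_t\cdot v_t+O(\gamma),\qquad v_t=(\Pi Y_t)g_{t-1}-(\Pi Y_t-X_t)h_t.$$

For $\alpha>0$, put $\phi_t=e^{-\alpha u_t}$ and $z_t=\phi_t|(\Pi Y_t)g_{t-1}|^2$. Taylor's formula and (1) give

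$$E_t\Delta\phi_t\ge\gamma\left\{\tfrac14\alpha^2\sigma^2z_t-K\alpha\phi_t-K\alpha^2|h_t|^2\right\}-O_\alpha(\gamma^{3/2}),$$

$$E_tz_{t+1}\ge\sigma^2\phi_t\|\Pi Y_t\|^2-O_\alpha(\sqrt\gamma)\ge c\phi_t-K|h_t|^2-O_\alpha(\sqrt\gamma).$$

Here $c$ and $K$ do not depend on $\alpha$. In the last step we used $\|\Pi Y_t\|^2\ge2(2\theta-1)^2(u_t-R(w_t))$ and $u_t>1$.

Now let $\tilde\phi_t=\phi_t+\frac14\gamma\alpha^2\sigma^2z_t+\alpha'T_t$. By (10),

$$E_t\Delta\tilde\phi_t\ge\gamma(c\alpha^2-K\alpha)\phi_t+\gamma(\alpha'-K\alpha^2)|h_t|^2-O_{\alpha,\alpha'}(\gamma^{3/2}).$$

Choose $\alpha$ large, and then $\alpha'$ large. The right side is then at least $c\gamma$ throughout the trial, while $\tilde\phi_t-\phi_t=O(\sqrt\gamma)$.

We apply optional stopping, conditionally on the past at the start of the trial. The trial has expected length $O(1/\gamma)$, and the expected final value of $\phi$ is at least $e^{-\alpha u_*}-O(\sqrt\gamma)$. Hence it ends with $u_t\le1$ with probability at least

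$$e^{-\alpha u_*}-e^{-\alpha(u_*+1)}-O(\sqrt\gamma)\ge c.$$

After such an ending, $e^{\Phi_t}$ is a supermartingale until the next low time or $\nu$. By (20) and the maximal inequality, another low time occurs with probability at most $1/e$.

Begin a new trial at each low time that is not already in one. The number of trials is dominated by a geometric variable of bounded mean, and the lemma follows. ∎

*Theorem 2:* Let $\theta>1/2$ and $n\ge2$. There are $\epsilon,\rho_0>0$ such that, for fixed $0<\rho\le\rho_0$ and $\|C_0\|\le\epsilon$,

$$\Pr\{\tau\le K\gamma^{-1}\ln\gamma^{-1}\}\to1\qquad(\gamma\to0). \tag{21}$$

If $\|C_0\|\le\sqrt\gamma$, then also $\Pr\{\tau\ge c\gamma^{-1}\ln\gamma^{-1}\}\to1$.

*Proof:* We call an event *likely* if its probability tends to one.

*1) The time $\nu$ comes soon, and the energy is then negative.* Let $F(x)=\exp(\frac12\operatorname{arsinh}x)$. Then $F'=F/(2\sqrt{1+x^2})$ and $F''\le F'$. Thus $F(\ln y)$ is concave in $y$, and

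$$F(x+y)\le F(x)+F'(x)(e^y-1).$$

By (15), for $t<\nu$,

$$E_tF(\Phi_{t+1})\le F(\Phi_t)\left\{1+\frac{e^{\gamma(K_0-c_0U_t)}-1}{2\sqrt{1+\Phi_t^2}}\right\}.$$

At low times the factor in braces is at most $1+K\gamma$. At other times it is at most $1-c\gamma$, because $\gamma U_t\le\delta^2$ and $|\Phi_t|\le K_0U_t$.

Let $m_t$ count the low times before $t$. Then $F(\Phi_t)e^{c\gamma t-K\gamma m_t}$, stopped at $\nu$, is a supermartingale. For $t\le\nu$ we have $c\gamma^{1/2}\le F(\Phi_t)\le K\gamma^{-1/2}$. By the maximal inequality, it is likely that

$$c\gamma t\le2\ln\gamma^{-1}+K+K\gamma m_t\qquad\text{for all }t\le\nu.$$

By Lemma 4 and Markov's inequality, it is therefore likely that $\nu\le K\gamma^{-1}\ln\gamma^{-1}$.

The stopped process $e^{\Phi_t-K_0\gamma t}$ is also a supermartingale. Hence it is likely that $\Phi_\nu\le K_0U_1+K\ln\gamma^{-1}$. For small $\epsilon$, (14) and $\gamma U_\nu>\delta^2$ then give

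$$\gamma V_\nu\le-4b,\qquad b=\kappa\delta^2/16. \tag{22}$$

*2) The growth continues until failure.* We may suppose that $\tau>\nu$. Put $\omega=5L\rho$. In this step the constants are independent of $\omega$, which will be taken small. For $t<\tau$ and small $\gamma$, we have $\gamma|g_t|^2\le\omega$. Hence, by (4),

$$\|C_t-\bar C_t\|\le\Gamma\sqrt{\omega\gamma},\qquad|d_t-\bar C_tg_t|\le\Gamma\omega. \tag{23}$$

Define $\Psi_t=\omega\operatorname{tr}C_t-\gamma V(w_t,C_t)$. By (5), (22) and (23),

$$\Psi_\nu\ge3b,\qquad\Psi_t\le K\|\bar C_t\|^2+K\omega\quad(t<\tau). \tag{24}$$

We also have

$$g_t\cdot g_{t+1}-\tfrac12|g_{t+1}|^2\ge-\tfrac12|g_{t+1}-g_t|^2\ge-L^2|d_t|^2-4\Gamma^2.$$

If $\omega L^2\le\mu/8$, then (6) yields

$$\gamma^{-1}\Delta\Psi_t\ge\tfrac{3\mu}8|d_t|^2-\xi_{t+1}\cdot d_t-4\Gamma^2\omega\qquad(t<\tau). \tag{25}$$

Two more likely events are needed. The first is

$$\sum_{\nu\le j<t}\left(\xi_{j+1}\cdot d_j-\tfrac\mu8|d_j|^2\right)\le b/\gamma\qquad\text{for all }t\ge\nu. \tag{26}$$

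It is likely because, by Hoeffding's lemma, the exponential of $\mu/(4\Gamma^2)$ times the sum is a supermartingale.

For the second, let $e$ be a leading unit right singular vector of $\bar C_t$, signed so that $e\cdot h_t\ge0$. By (1), $E_t(e\cdot\xi_t)_+\ge\sigma^2/(2\Gamma)$. Hence $e\cdot\xi_t\ge\sigma^2/(4\Gamma)$ with conditional probability at least $p_0=\sigma^2/(4\Gamma^2)$. Call $t$ *active* when this happens. At an active time,

$$|\bar C_tg_t|^2\ge c\|\bar C_t\|^2.$$

Let $k_t$ count the active times in $[\nu,t)$. Then $\exp\{p_0(t-\nu)/2-k_t\}$ is a supermartingale, so it is likely that

$$k_t\ge\tfrac12p_0(t-\nu)-\ln\gamma^{-1}\qquad\text{for all }t\ge\nu. \tag{27}$$

On these events the argument is deterministic. By (23)–(26), for $\nu\le t<\tau$,

$$\Psi_t\ge y_t:=2b+\gamma\sum_{\nu\le j<t}\left(\tfrac\mu8|\bar C_jg_j|^2-K\omega\right).$$

If $y_t\ge b$ and $\omega$ is small, (24) gives $\|\bar C_t\|^2\ge cy_t$. In that case

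$$\ln y_{t+1}\ge\ln y_t+c\gamma\,\mathbf 1\{t\text{ is active}\}-K\omega\gamma.$$

Take $\omega$ so small that $K\omega\le cp_0/4$. Induction using (27) now gives

$$y_t\ge b\,e^{c\gamma(t-\nu)}\qquad(\nu\le t<\tau).$$

On the other hand, if $t+1<\tau$, then $|d_t|^2=|w_t-w_{t+1}|^2\le K/\gamma$. If such a $t$ is active, (23) gives $y_t\le K/\gamma$. All active times in $[\nu,\tau-1)$ therefore lie within $K\gamma^{-1}\ln\gamma^{-1}$ of $\nu$. By (27), $\tau-\nu\le K\gamma^{-1}\ln\gamma^{-1}$. This proves (21).

*3) The lower bound.* Define $\nu$ afresh with a smaller $\delta\le\sqrt\rho$, so that $\tau\ge\nu$. Put $\Theta_t=(1-\lambda'T_t)U_t$. Choose $\lambda'$ large and then $\delta$ small. Then $U_t/2\le\Theta_t\le2U_t$ for $t\le\nu$. By (11) and (12),

$$E_t\Delta\Theta_t\le Kr_t^2\le K\gamma\Theta_t\qquad(t<\nu).$$

If $\|C_0\|\le\sqrt\gamma$, then $E\Theta_{N\wedge\nu}\le Ke^{K\gamma N}$, and so $\Pr\{\nu\le N\}\le K\gamma e^{K\gamma N}$. This tends to zero for $N\le c\gamma^{-1}\ln\gamma^{-1}$ with $c$ small. ∎

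The theorem applies even when the weights start at the optimum. Reducing $\gamma$ postpones the failure, but it also raises the level $\rho/\gamma$ that the risk is shown to reach.

## VI. The Matrix That Is Learned

We now take the hypergradient order $\theta=0$, with

$$\|C_0\|\le\sqrt\gamma,\qquad1/\gamma\le N\le e^{c_*/\gamma}. \tag{28}$$

Fix symmetric positive-definite matrices $A$ and $B$, and suppose that for some $0\le\eta\le1$,

$$|\nabla R(w)-Aw|\le\eta|w|^2,\qquad\|E_t\xi_t\xi_t^{\top}-B\|\le\eta|w_t|. \tag{29}$$

The constants below do not depend on $\eta$. The case $\eta=0$ is a quadratic risk with constant noise covariance, the approximation used in [1, Sec. IV].

Let $P_j$ be the orthogonal projections on the eigenspaces of $A$, and let $[Y]=\sum_jP_jYP_j$ be the block-diagonal part of $Y$. Then $[AY]=[YA]=A[Y]$. The point of this section is that the energy splits into separately balanced parts, one for each eigenspace. With $X_t=\bar C_t/\sqrt\gamma$, put

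$$Q_t=[X_tX_t^{\top}+Aw_tw_t^{\top}].$$

*Lemma 5:* For $\theta=0$,

$$\Delta Q_t=\sqrt\gamma\,M_t-A[d_td_t^{\top}]+\gamma|g_{t-1}|^2[\xi_t\xi_t^{\top}]+S_t, \tag{30}$$

where $M_t=[\xi_t(X_tg_{t-1})^{\top}+(X_tg_{t-1})\xi_t^{\top}]$. Under (28) and (29), the remainder satisfies, for each $p$,

$$\operatorname{av}(U^p\|S\|)=O\big(\gamma(\eta+\sqrt\gamma)\big). \tag{31}$$

*Proof:* The first increment in (4) adds $\sqrt\gamma M_t+\gamma|g_{t-1}|^2[\xi_t\xi_t^{\top}]$ to $[CC^{\top}]/\gamma$. The second adds

$$[h_{t+1}d_t^{\top}+d_th_{t+1}^{\top}+\gamma|g_t|^2h_{t+1}h_{t+1}^{\top}].$$

The change of $[Aww^{\top}]$ is

$$-A[w_{t+1}d_t^{\top}+d_tw_{t+1}^{\top}+d_td_t^{\top}].$$

Adding these gives (30), with

$$S_t=[\zeta d_t^{\top}+d_t\zeta^{\top}+\gamma|g_t|^2h_{t+1}h_{t+1}^{\top}],\qquad\zeta=h_{t+1}-Aw_{t+1}.$$

For $t<\nu$, Lemma 2 gives $d_t=O_*(\sqrt\gamma)$ and $|h_{t+1}|^2\le2|h_t|^2+O_*(\gamma)$. By (29),

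$$S_t=O_*\big((\eta\sqrt\gamma+\gamma)(|h_t|^2+\gamma)\big).$$

Now (31) follows from (17). ∎

*Theorem 3:* Let $\theta=0$, and assume (28) and (29). If $e$ is a unit eigenvector of $A$ with eigenvalue $a$, then

$$\frac1\gamma\operatorname{av}\big((e\cdot d)^2\big)=\frac{(\operatorname{tr}B)\,e^{\top}Be}{a}+O\left(\eta+\sqrt\gamma+\frac1{\gamma N}\right). \tag{32}$$

*Proof:* Average (30). By (19), the left side is $O(1/N)$. The term $M_t$ has conditional mean zero. By (17), (19) and (29),

$$\operatorname{av}(|g_{t-1}|^2\xi_t\xi_t^{\top})=\operatorname{av}(|g_{t-1}|^2)B+O(\eta),$$

$$\operatorname{av}(|g_{t-1}|^2)=\operatorname{av}(|g_t|^2)+O(1/N)=\operatorname{tr}B+O(\eta+\sqrt\gamma).$$

Using (31), and evaluating the resulting matrix identity on $e$, we obtain (32). ∎

The main term of (32) is exactly what the fixed learning matrix

$$C_*=\sqrt{\gamma\operatorname{tr}B}\;A^{-1/2}$$

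would produce at the optimum. No commutation of $A$ and $B$ is required. It does not follow that $C_t$ is close to $C_*$. The next theorem shows that, for isotropic noise, $C_t$ stays random on its own scale.

*Theorem 4:* Let $\theta=0$ and $B=\beta I$, and assume (28) and (29). Let $\gamma\to0$, $\gamma N\to\infty$ and $\eta\to0$ (for example, $\eta=0$), with the other constants fixed. Choose $t$ uniformly from $\{1,\dots,N\}$, independently of the process. Then, in distribution,

$$\gamma^{-1}[C_tC_t^{\top}]\longrightarrow\beta\,[A^{-1/2}\,\Xi\Xi^{\top}A^{-1/2}], \tag{33}$$

where $\Xi$ is an $n\times n$ matrix of independent standard normal entries.

*Proof:* We use the method of moments. Let $f$ be a polynomial on the symmetric block-diagonal matrices. By Lemma 2 and (30), $\Delta Q_t=O_*(\sqrt\gamma)$. Taylor's formula gives

$$\Delta f(Q_t)=\langle\nabla f,\sqrt\gamma M_t+\gamma\Lambda_t\rangle+\frac\gamma2\nabla^2f(M_t,M_t)+O_*(\gamma^{3/2}+\|S_t\|), \tag{34}$$

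where the derivatives are taken at $Q_t$ and

$$\Lambda_t=|g_{t-1}|^2[\xi_t\xi_t^{\top}]-A[X_tg_tg_t^{\top}X_t^{\top}].$$

Divide (34) by $\gamma$ and average. The left side and the remainder tend to zero by (17), (19) and (31). The term linear in $M_t$ has mean zero. In the remaining terms we make three replacements, each with error $o(1)$.

First, $\xi_t\xi_t^{\top}$ and $g_tg_t^{\top}$ are replaced by $\beta I$. This uses conditioning, (29) and (17).

Second, $g_{t-1}g_{t-1}^{\top}$ is replaced by $\beta I$. Its coefficients are polynomials in $(w_t,X_t)$, which change by $O_*(\sqrt\gamma)$ in one step. By (19) we may therefore shift its index to $t$ and apply the first replacement.

Third, $[X_tX_t^{\top}]$ is replaced by $Q_t$, by (17).

To identify the second-order term, let $H$ be symmetric and block-diagonal. Then $\langle H,M_t\rangle=2\xi_t^{\top}HX_tg_{t-1}$, and the replacements turn its square into $4\beta^2\operatorname{tr}(H^2Q_t)$. We conclude that

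$$\operatorname{av}(\mathcal Lf(Q))\to0,\qquad\mathcal Lf=\langle\nabla f,\,n\beta^2I-\beta AQ\rangle+\frac12\sum_{k,l}q_{kl}(Q)\,\partial_k\partial_lf, \tag{35}$$

where $(q_{kl})$ is the matrix, in orthonormal coordinates, of the form $H\mapsto4\beta^2\operatorname{tr}(H^2Q)$.

Work in an eigenbasis of $A$. Since $q_{kl}$ is linear in $Q$, the operator $\mathcal L$ sends each nonconstant monomial in the entries of $Q$ to a negative multiple of itself plus a polynomial of lower degree. Also $\operatorname{av}(1)\to1$ by (16). By induction on the degree, all moments converge, and (35) determines their limits uniquely.

To identify the limits, consider the matrix Ornstein–Uhlenbeck process

$$dZ=-\tfrac\beta2AZ\,ds+\beta\,dW,$$

where $W$ is a matrix of independent Brownian motions; compare [14]. Its stationary law is that of $\sqrt\beta A^{-1/2}\Xi$. By Itô's formula, $[ZZ^{\top}]$ has generator $\mathcal L$. Its stationary moments therefore satisfy the same recursion.

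This law has an exponential moment, so it is determined by its moments. Hence $Q_t$ converges to it in distribution, the event $t\ge\nu$ being negligible by (16). Finally, $Q_t-\gamma^{-1}[C_tC_t^{\top}]\to0$ in probability, by (4) and (17). ∎

The blocks on the right of (33) are independent Wishart matrices. If the eigenvalues $a_i$ of $A$ are distinct, the squared row lengths of $C_t/\sqrt\gamma$ in the eigenbasis become independent, with laws $(\beta/a_i)\chi_n^2$.

If $A=aI$, the singular values of $C_t/\sqrt\gamma$ converge in law to those of $\sqrt{\beta/a}\,\Xi$. The condition number of $\Xi$ is typically of order $n$ [15]. Thus, on a perfectly conditioned quadratic problem of high dimension, the rule produces an ill-conditioned matrix, and letting $\gamma\to0$ does not remove the effect.

## VII. Conclusion

For smooth strongly convex risks with bounded nondegenerate noise, small $\gamma$, and a small symmetric initial matrix, the order of the factors decides the stability of the rule in dimension at least two. All mixtures obey the same energy inequality. When Amari's order has more than half the weight, the energy is indefinite, and failure comes within $O(\gamma^{-1}\ln\gamma^{-1})$ steps. Symmetrizing or transposing the increment postpones it for an exponentially long time. On quadratic problems with constant noise covariance, the transposed rule started from the zero matrix scales its steps by the inverse square root of the curvature.

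Several problems remain. The distance losses of [1] are not convex, and our theorems do not cover them. Theorem 2 shows that the risk reaches order $1/\gamma$, but it does not describe what happens afterward. Theorem 4 determines only the diagonal blocks of $CC^{\top}$, and only for isotropic noise. The full law of the learned matrix, and its dependence on $\theta$ in the stable range, are left open.
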